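# Dual Learning with Auxiliary Languages: Sharp Accuracy Thresholds and an Algorithmic Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step dual learning improves a translator by routing sentences through auxiliary languages. We ask how accurate the vanilla translators must be for such routes to reveal the correct translation, when they err independently but may all favor the same mistakes. For one-way routes through an auxiliary language, the threshold is exactly 2/3. Adding one backward translator per route lowers it to exactly 1/2. More generally, every network of translators has threshold either 1/2 or at least 2/3, and an edge-connectivity condition decides which. In the second case, at accuracies up to 2/3, no algorithm beats the vanilla translator in the worst case, however many languages it uses. In the first case, the error decays polynomially in the number of languages, at a rate independent of the number of sentences. For the basic triangle we give a polynomial-time algorithm that reaches the threshold 1/2.

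## 1 INTRODUCTION

Translators come in pairs, and each member of a pair can check the other. Dual learning (He et al., 2016) turns this check into a training signal by rewarding round trips that return to their starting sentence. The signal has a blind spot, called the alignment problem: two wrong translations can cancel (Galanti et al., 2018).

Zhao et al. (2020) proposed multi-step dual learning, which closes the loop through a third language. They derive conditions under which it improves accuracy. These conditions rest on a hypothesis about training, namely that repaired round trips are correct in the same proportion as those that already closed. This leaves open what the translators' outputs actually determine. We study two questions:

- *How accurate must the vanilla translators be before auxiliary languages can remove the alignment problem?*
- *Does a backward translator supply anything that more auxiliary languages cannot?*

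### 1.1 OUR CONTRIBUTIONS

We fix a network of translators and repeat it over $K$ sets of auxiliary languages. Its *threshold* is the vanilla accuracy above which some learner's error tends to zero as $K$ grows, uniformly in the size of the language spaces.

**A dichotomy for all networks.** The threshold is 1/2 if the source and target are joined by a path on which every auxiliary language has three edge-disjoint paths to the source or target. Otherwise it is at least 2/3 (Theorem 1).

**The value of duality.** The one-way routes of multi-step dual learning have threshold exactly 2/3 (Theorem 2). A one-way route with $\ell$ legs has threshold $1-\Theta(1/\ell)$ (Theorem 3). With backward translators, every route has threshold 1/2.

**Three-view dual learning.** We give a polynomial-time algorithm that uses the back-translation and the onward translation of the same intermediate sentence jointly. For every accuracy $p>1/2$, its error is at most $176(2p-1)^{-7}K^{-1/2}$ (Theorem 4).

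### 1.2 RELATED WORK

In the idealized case of their analysis, Zhao et al. (2020) obtain the sufficient accuracies $\delta/(1+\delta)$ for dual learning and $\delta/(\delta+0.5)$ for its multi-step version. Here $\delta$ measures how often errors cancel. At $\delta=1$ these equal our two constants, but they concern one improvement step under the hypothesis above. Our thresholds concern recovery by any algorithm. Empirically, Mohammadshahi et al. (2023) find that different pivot languages favor the same hallucinations, so averaging over pivots can hurt. Our model allows such systematic errors.

Synchronization recovers permutations from noisy pairwise maps (Huang and Guibas, 2013), also under adversarial corruption (Lerman and Shi, 2022). Our maps need not be injective, and the auxiliary languages have bounded degree. Their labelings therefore cannot in general be recovered, and we seek only the map between source and target.

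The closest mathematical work shows that three conditionally independent views identify a hidden variable (Kruskal, 1977; Chang, 1996; Allman et al., 2009). We borrow this principle, along with Chang's use of large diagonal entries to fix labels. Our algorithm starts from Jennrich's simultaneous diagonalization (Harshman, 1970), which Mossel and Roch (2006) also use. The robust Kruskal theorem of Bhaskara et al. (2014) covers far more general factors, but requires an error inverse polynomial in the dimension. With $K$ fixed and many sentences, such precision is unavailable. We prove a dimension-free version for our factors. It uses a metric that combines noncommutative convergence in measure (Nelson, 1974) with slice rank (Tao, 2016).

## 2 PRELIMINARIES

Zhao et al. (2020) group sentences into clusters of equal meaning. We treat each cluster as one sentence. There are $n$ meanings, and each language space $S_v$ is a copy of $[n]$. An unknown permutation $\pi_v$ sends each meaning to its sentence in $S_v$. We normalize $\pi_1$ to the identity, so $\sigma=\pi_2$ is the oracle translator from $S_1$ to $S_2$.

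A *network* $G$ is a finite connected directed multigraph without loops. It has two nonadjacent *terminals* 1 and 2, and its other vertices are auxiliary languages. Paths and connectivity always ignore directions.

The learner receives $K$ copies of $G$, which share the terminals but have their own auxiliary languages. In copy $k$, the edge $e=(u,v)$ carries the translator
$$T_e^k=\pi_v^k\circ F_e^k\circ(\pi_u^k)^{-1},$$
where the random map $F_e^k:[n]\to[n]$ describes its effect on meanings. The learner also receives one direct translator $T_{12}$ and one $T_{21}$, of the same form. It may evaluate every translator on every sentence.

**Assumption 1.** *The maps $F$ of all translators are independent, and $\Pr(F(m)=m)\ge p$ for every translator and every meaning $m$.*

**Assumption 2.** *The law of $F_e^k$ does not depend on $k$.*

The laws are otherwise arbitrary and unknown. In particular, one translator's errors on different sentences may be dependent. A *model* is a choice of such laws and of all labelings. The *error* of a map $\hat\sigma$ is the fraction of sentences $x$ with $\hat\sigma(x)\ne\sigma(x)$. For $p\in[1/2,1]$, with $G$ and $p$ known to the learner, define
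$$\mathcal E_K(G,p)=\sup_n\ \inf_{\hat\sigma}\ \sup_{\text{models}}\mathbb E[\text{error}],\qquad p^*(G)=\inf\{p:\mathcal E_K(G,p)\to0\}.$$
Returning $T_{12}$ gives $\mathcal E_K\le 1-p$. Also $\mathcal E_K(G,1/2)=1/2$: take $n=2$ and let every $F$ be a uniform permutation.

We identify a map $f$ with the matrix having ones at the entries $(x,f(x))$.

*Table 1: Notations*

| Symbol | Meaning |
|---|---|
| $\kappa$ | the margin $2p-1$ |
| $\Pi_v$ | the matrix of $\pi_v$ |
| $P_e$ | the mean matrix $\mathbb E F_e^k$ |
| $\Vert X\Vert$ | $(n^{-1}\sum \text{entries}^2)^{1/2}$, for matrices and 3-tensors |
| $\Vert X\Vert_\infty$ | largest absolute row sum (sup norm for vectors) |
| $[X,Y,Z]$ | the tensor $\sum_m X(\cdot,m)\otimes Y(\cdot,m)\otimes Z(\cdot,m)$ |

We can write $P_e=pI+(1-p)E$ with $E$ stochastic. For $p>1/2$, the Neumann series gives
$$\|P_e\|\le1,\qquad \|P_e^{-1}\|\le\|P_e^{-1}\|_\infty\le1/\kappa.\tag{1}$$

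## 3 THEORETICAL STUDY OF TRANSLATOR NETWORKS

Call a language *checkable* if it is a terminal or has three edge-disjoint paths to the set $\{1,2\}$. Call $G$ *checkable* if some path from 1 to 2 visits only checkable languages.

**Theorem 1.** *Let $G$ be any network.*

1. *If $G$ is checkable and $p>1/2$, then $\mathcal E_K(G,p)\le CK^{-c}$, where $C,c>0$ depend only on $G$ and $p$. Hence $p^*(G)=1/2$.*
2. *If $G$ is not checkable, then $\mathcal E_K(G,p)=1-p$ for every $K$ and every $p\in[1/2,2/3]$. Hence $p^*(G)\ge2/3$.*

The proof uses four lemmas. A *pocket* is a connected component of the subgraph induced by the languages that are not checkable.

**Lemma 1.** *Every pocket has at most two boundary edges.*

*Proof.* Suppose a pocket has three. In a spanning tree of the pocket, let $w$ be the median of their inner endpoints. Then $w$ has three edge-disjoint paths to checkable languages. By Menger's theorem, $w$ lies in a set of auxiliary languages with at most two boundary edges. This set contains no checkable language, so all three paths must leave it, a contradiction. ∎

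Empirical moments need not be close to their means in operator norm, so we use a weaker distance. A *slice* is the tensor product of a vector in one index with an arbitrary array in the other indices. Let $\operatorname{sr}(X)$ be the least number of slices summing to $X$. For matrices this is the rank. Define
$$\rho(X)=\inf_{X_0}\Big(\|X_0\|+\operatorname{sr}(X-X_0)/n\Big).$$
This function is subadditive, and $\rho(X)\le\min(1,\|X\|)$.

**Lemma 2.**

*(a) Multiplying one index of $X$ by a matrix $N$ gives an array $X'$ with $\rho(X')\le(1+\|N\|^2)\rho(X)^{2/3}$.*

*(b) For a matrix $X$, we have $\rho([X,I,I])\le\rho(X)$.*

*(c) If all three $n\times n^2$ flattenings of a tensor $X$ have operator norm at most 2, then $\|X\|\le7\rho(X)^{1/2}$.*

*(d) If a matrix with $\|X\|\le2$ has $fn$ entries of value at least $\kappa$, in distinct rows and columns, then $\kappa f\le4\rho(X)^{1/2}$.*

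*Proof.* Write $X=X_0+X_1$ with $\operatorname{sr}(X_1)=r$. Each claim follows by taking the infimum over such decompositions.

(a) For $s\ge1$, split $N$ into a matrix of operator norm at most $s$ and one of rank at most $n\|N\|^2/s^2$. Multiplication does not increase slice rank, and multiplication by a matrix of rank $j$ gives slice rank at most $j$. Thus $\rho(X')\le s\rho(X)+\|N\|^2/s^2$. Take $s=\rho(X)^{-1/3}$, or let $s\to\infty$ if $\rho(X)=0$.

(b) The map $X\mapsto[X,I,I]$ preserves $\|\cdot\|$ and sends rank-one matrices to slices.

(c) In each index, project orthogonally away from the vectors that the slices of $X_1$ use in that index. Together the projections annihilate $X_1$, and each changes $X$ by at most $2\sqrt{r/n}$. Hence $\|X\|\le\|X_0\|+6\sqrt{r/n}$.

(d) Pair $X$ with the partial permutation matrix marking those entries. The nuclear norm of $X_1$ is at most $\sqrt{rn}\,\|X_1\|$, so $\kappa f\le\|X_0\|+(2+\|X_0\|)\sqrt{r/n}$. ∎

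Fix $p>1/2$ and $\varepsilon\in(0,1]$. Constants below depend only on $G$ and $p$, and may change from line to line. Write $X\approx Y$ if $\rho(X-Y)\le C\varepsilon^c$, where $0<c\le1$. Call a matrix *tame* if it is a product of boundedly many matrices of bounded $\|\cdot\|$.

By (a), multiplication by tame matrices preserves $\approx$. By (a) and (b), tame matrices with $X_i\approx Y_i$ satisfy $[X_1,X_2,X_3]\approx[Y_1,Y_2,Y_3]$. We apply these rules only a bounded number of times.

**Lemma 3.** *Let $U_i,\tilde U_i$ $(i=1,2,3)$ be tame matrices with tame inverses. Suppose that*
$$U_iU_j^\top\approx\tilde U_i\tilde U_j^\top\quad(i\ne j),\qquad[U_1,U_2,U_3]\approx[\tilde U_1,\tilde U_2,\tilde U_3].$$
*Then some permutation matrix $\Theta$ satisfies $\tilde U_i\approx U_i\Theta$ for all $i$.*

*Proof.* Put $W_i=U_i^{-1}\tilde U_i$. For $i\ne j$ we have $W_iW_j^\top\approx I$, so $W_i\approx W_j^{-\top}$. Therefore
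$$W_2\approx W_3^{-\top}\approx W_1\approx W_2^{-\top}\approx W_3,\qquad W_1W_1^\top\approx I.$$
Take the polar decomposition $W_1=SO$, with $S$ positive definite and $O$ orthogonal. Then $W_1-O=(S+I)^{-1}(S^2-I)O\approx0$. It follows that
$$[I,I,I]\approx[W_1,W_2,W_3]\approx[O,O,O].$$
The flattenings of the two outer tensors have operator norm 1. By Lemma 2(c),
$$\eta:=\|[I,I,I]-[O,O,O]\|^2=2-\frac2n\sum_{i,j}O(i,j)^3\le C\varepsilon^c.$$
Let $o_i=\max_jO(i,j)$. Since $\sum_jO(i,j)^3\le o_i\le 1$, the average of $1-o_i$ is at most $\eta/2$. So all but $2\eta n$ rows have $o_i>3/4$. Their maxima lie in distinct columns, because the columns are unit vectors. Extend these positions to a permutation matrix $\Theta$. Then $\langle O,\Theta\rangle/n\ge1-\eta/2-4\eta$, so $\|O-\Theta\|^2\le9\eta$. Thus $W_i\approx\Theta$. ∎

A *trail* is a walk, possibly empty, that repeats no edge. For a trail $Q$, let $P_Q$ be the product of the $P_e$ along it, transposing $P_e$ when $e$ is traversed backward. If $Q$ starts at terminal $a$, put $U_Q=\Pi_a^\top P_Q$. By (1), these matrices and their inverses are tame.

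The *moments* of a model are all the arrays $U_QU_{Q'}^\top$ and $[U_Q,U_{Q'},U_{Q''}]$ formed from edge-disjoint trails that run from terminals to a common vertex. Their number depends only on $G$.

**Lemma 4.** *Let $G$ be checkable. If corresponding moments of two models are within $\rho$-distance $\varepsilon$, then their oracle translators $\sigma,\tilde\sigma$ differ on at most $C\varepsilon^cn$ sentences.*

*Proof.* For each pocket with two boundary edges, fix a trail that enters through one and leaves through the other. These trails, together with the edges between checkable languages, are called *links*. Form the multigraph of links on the checkable languages, merge the terminals into a root, and delete loops. By Lemma 1, every other vertex still has three edge-disjoint paths to the root. So this multigraph is 3-edge-connected.

We use a theorem of Gopalan and Ramasubramanian, for which Schlipf and Schmidt (2019, Section 6) give a proof. It states that *a rooted 3-edge-connected multigraph has three spanning trees such that, for every vertex, its three tree paths to the root are edge-disjoint.*

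For each checkable auxiliary language $v$, apply Lemma 3 to its three tree paths. This gives a permutation matrix $\Theta_v$ with
$$\tilde U_Q\approx U_Q\Theta_v\tag{2}$$
for each of them. For a terminal $a$, set $\Theta_a=\Pi_a\tilde\Pi_a^\top$, so that (2) holds for the empty trail.

Call a link $L$ from $u$ to $v$ *matched* if $\Theta_u\tilde P_L\approx P_L\Theta_v$. By transposition, this does not depend on the direction of traversal. Every tree link is matched: apply (2) to the tree paths $Q$ and $QL$ of the parent and child, and cancel $U_Q$. Consequently (2) holds for every path from the root in the union of the three trees.

Now let $L$ be a link from $u$ to $v$ in the multigraph but outside this union. The union is 3-edge-connected, so by Menger's theorem it contains edge-disjoint paths $Q,Q'$ from the root to $u,v$. For a terminal endpoint we use the empty trail. The moment of the trails $QL$ and $Q'$ gives
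$$U_QP_LU_{Q'}^\top\approx\tilde U_Q\tilde P_L\tilde U_{Q'}^\top\approx U_Q\Theta_u\tilde P_L\Theta_v^\top U_{Q'}^\top .$$
Cancelling the outer factors shows that $L$ is matched too.

Finally, take a path from 1 to 2 through checkable languages. Each of its edges $e=(u,v)$ is a matched link, so $X=\Theta_u\tilde P_e\Theta_v^\top-P_e\approx0$. Let $\theta_v$ be the permutation with matrix $\Theta_v$. If $\theta_u(m)\ne\theta_v(m)$, then $m'=\theta_v^{-1}\theta_u(m)$ differs from $m$, and
$$X(m,m')=\tilde P_e(\theta_u(m),\theta_u(m))-P_e(m,m')\ge\kappa .$$
By Lemma 2(d), $\theta_u$ and $\theta_v$ differ on at most $C\varepsilon^cn$ points. Summing along the path compares $\theta_1=\mathrm{id}$ with $\theta_2=\tilde\sigma^{-1}\sigma$. ∎

*Proof of Theorem 1.*

**Case 1: $G$ is checkable.** Replace each $U_Q$ in a moment by the corresponding product of observed translators in copy $k$. The labelings cancel at the inner vertices of the trails and at their common endpoint. No translator is used twice, so by independence this estimate is unbiased.

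Its variance can be large if many sentences share a translation. Let $d$ be the number of edges of $G$, and put $H=K^{1/(2d)}$. Before forming the estimates, set to zero every column of a translator that contains more than $H$ ones. This operation commutes with relabeling. The resulting matrices $F^H$ have operator norm at most $\sqrt H$, so each estimate has $\|\cdot\|\le H^{d/2}$. Its average over the $K$ copies is therefore within $(H^d/K)^{1/2}=K^{-1/4}$ of its mean, in expectation.

That mean is the moment formed from $P_e^H=\mathbb EF_e^H$ in place of $P_e$. The deleted columns of $F$ are orthogonal, and a column with $h>H$ ones has length $\sqrt h\le h/\sqrt H$. So $F-F^H$ has nuclear norm at most $n/\sqrt H$, and by convexity so does $P_e-P_e^H$. Splitting the singular values at $H^{-1/4}$ gives
$$\rho(P_e-P_e^H)\le2H^{-1/4}.$$
Since $\|P_e^H\|\le1$, Lemma 2(a,b) shows that truncation changes each moment by at most $CK^{-c}$ in $\rho$.

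Let $\Delta$ be the total $\rho$-distance from the averaged estimates to the true moments. We have shown that $\mathbb E\Delta\le CK^{-c}$. The learner selects a model whose total distance to the estimates is within $1/K$ of the infimum, and returns its oracle translator. This model's moments are within $2\Delta+1/K$ of the true ones. Lemma 4 and Jensen's inequality bound the expected error by $CK^{-c}$.

**Case 2: $G$ is not checkable.** Let $V_2$ consist of the languages reachable from 2 along paths of checkable languages. Let $V_1$ consist of the other checkable languages. Then $1\in V_1$, and no edge joins $V_1$ to $V_2$. Call a pocket *crossing* if it has a neighbor in each set. By Lemma 1 it has exactly one edge to each. Add every other pocket to the set containing its neighbors.

Let the meanings be $\mathbb Z_3$. For $j\in\{0,1\}$, define hypothesis $j$ as follows.

- The labeling is $m\mapsto m$ on $V_1$ and $m\mapsto m+j$ on $V_2$. Thus $\sigma(m)=m+j$.
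- On a crossing pocket it is $m\mapsto m+g$, with $g$ uniform and independent for each pocket and copy.
- Each boundary translator of a crossing pocket shifts all meanings by a common amount. Read from $V_1$ toward $V_2$, this shift is $(-1)^j\xi$, with an independent $\xi\sim\mathrm{Bernoulli}(1/3)$.
- All other translators in the copies are exact.

Conditional on the values of $g$, these translators satisfy both assumptions for every $p\le2/3$. The exact translators appear as identity maps under both hypotheses. At a crossing pocket, the learner sees the shifts
$$g+(-1)^j\xi\qquad\text{and}\qquad j-g+(-1)^j\xi'.$$
The first is uniform and independent of their sum. The sum is $\xi+\xi'$ if $j=0$, and $1-\xi-\xi'$ if $j=1$. Modulo 3, both have the law $(4/9,4/9,1/9)$. So the $K$ copies carry no information about $j$.

Let each direct translator, read from 1 to 2, show the shift $j$ with probability $p$ and $1-j$ otherwise. For uniform $j$, any guess of $j$ then fails with probability at least $(1-p)^2+p(1-p)=1-p$. Translating any one sentence correctly requires guessing $j$. Hence $\mathcal E_K\ge1-p$. ∎

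**The role of duality.** Consider a route $1\to v_1\to\dots\to v_{\ell-1}\to2$ in which some legs also have a backward translator. It is checkable exactly when at most one leg lacks one. In particular, every network whose translators all come in dual pairs has threshold 1/2. A backward translator supplies a third view of an intermediate sentence, which further copies of a one-way route never do.

**The role of auxiliary languages.** The last step of the proof shows that $T_{12}$ and $T_{21}$ alone cannot guarantee accuracy above $p$. For $1/2<p\le2/3$, neither a dual pair nor any number of one-way routes gives a worst-case gain. Placing dual pairs on the routes drives the error to zero.

## 4 THRESHOLDS OF MULTI-STEP DUAL LEARNING

The updates of Zhao et al. (2020) use an auxiliary language $k$ through the compositions $T_{k2}\circ T_{1k}$ and $T_{k1}\circ T_{2k}$. Under our assumptions, these can be simulated from two disjoint one-way routes. Theorem 1 therefore rules out any worst-case gain from them at $p\le2/3$. We show that this bound is exact.

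For each $x\in S_1$, let language $k$ compute $z=T_{1k}(x)$ and vote for $y=T_{k2}(z)$. In the *filtered* variant, it votes only if $T_{k1}(z)=x$ and $T_{2k}(y)=z$. Let $V(x,y)$ be the number of votes divided by $K$. Return a permutation $\tau$ maximizing $\sum_xV(x,\tau(x))$.

**Theorem 2.** *Put $(s,t)=(p,1-p)$ for plain votes and $(s,t)=(p^2,(1-p)^2)$ for filtered votes. Under Assumption 1 alone, if $s>2t$, the expected error is at most*
$$\frac{\sqrt2}{s(s-2t)\sqrt K}.$$
*In particular, the route $1\to k\to2$ has threshold exactly $2/3$.*

*Proof.* For the analysis, name all sentences by their meanings. Language $k$ votes for $(x,y)$ with probability $W(x,y)=\sum_zL(x,z)M(z,y)$. For plain votes, $L=P_{1k}$ and $M=P_{k2}$. For filtered votes,
$$L(x,z)=P_{1k}(x,z)P_{k1}(z,x),\qquad M(z,y)=P_{k2}(z,y)P_{2k}(y,z).$$
In both cases the diagonal entries $a_x=L(x,x)$ and $b_x=M(x,x)$ are at least $s$, and the off-diagonal row sums are at most $t$. Thus $W(x,x)\ge a_xb_x$, and $W(x,y)\le t(a_x+b_y)$ for $y\ne x$.

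Let $J$ be the set of points moved by a permutation $\tau$. Since $\tau(J)=J$,
$$\sum_x\big(W(x,x)-W(x,\tau(x))\big)\ge\sum_{x\in J}(a_xb_x-ta_x-tb_x)\ge s(s-2t)|J|.$$
Averaging over $k$ gives the same bound for $\mathbb EV$. The maximizer therefore satisfies
$$s(s-2t)|J|\le\sqrt2\sum_x\|(V-\mathbb EV)(x,\cdot)\|_2 .$$
Each row of $V$ averages $K$ independent vectors of length at most 1, so each summand has expectation at most $K^{-1/2}$. ∎

**Languages with different error laws.** Filtered votes succeed when $p>2-\sqrt2\approx0.586$. So backward translators strictly lower the threshold even without Assumption 2.

**Theorem 3.** *The one-way route with $\ell\ge2$ legs satisfies $1-1.21/\ell\le p^*\le2^{-1/\ell}$.*

*Proof.* If $p^\ell>1/2$, majority voting over the copies succeeds by Hoeffding's inequality.

For the lower bound, let $\omega=e^{2\pi i/3}$. Choose $q\in(0,1/2)$ with $\arg(1-q+q\omega)=\pi/(3\ell)$. Since $|1-q+q\omega|\le1$, the argument is at least the imaginary part $q\sqrt3/2$. Hence $q<1.21/\ell$.

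For $Z\sim\mathrm{Binomial}(\ell,q)$, the number $\mathbb E\omega^Z$ is a real multiple of $1+\omega$. So $\Pr(Z\equiv0)=\Pr(Z\equiv1)$ modulo 3, and $Z$ and $1-Z$ have the same law modulo 3.

Now repeat Case 2 above, with an independent uniform shift labeling each auxiliary language. On every leg use an independent error $(-1)^j\xi$ with $\xi\sim\mathrm{Bernoulli}(q)$. The observed shifts are uniform given their sum, and the law of the sum does not depend on $j$. Hence $\mathcal E_K=1-p$ for all $p\in[1/2,1-q]$. ∎

## 5 EXTENSION: THREE-VIEW DUAL LEARNING

The learner in Theorem 1 searches over all models. We now give an efficient one for the network $1\rightleftarrows k\to2$. Unlike filtering, it also records where the failed round trips land.

For a family $X=(X_y)$ of matrices, or a single matrix, define
$$c_X(j)=\max_{i,y}|X_y(i,j)|,\qquad|X|_*=\frac1n\sum_jc_X(j).$$

> **Algorithm 1: Three-View Dual Learning**
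>
> **Require:** translators $T_{1k},T_{k1},T_{k2}$ for $K$ auxiliary languages; accuracy bound $p>1/2$.
>
> 1. Let $\hat N_y(x,x')$ be the fraction of languages $k$ for which $z=T_{1k}(x)$ satisfies $T_{k1}(z)=x'$ and $T_{k2}(z)=y$. Put $\hat R=\sum_y\hat N_y$.
> 2. Find $Y$ minimizing $|Y\hat R-I|_*$ subject to $\|Y\|_\infty\le\kappa^{-2}$. Put $\hat D_y=\hat N_yY$.
> 3. For each pair $(x,y)$, let $s(x,y)$ be the minimum of
> $$\|\hat D_yu-bu\|_\infty+(p^2-u(x))_++(\|u\|_\infty-u(x))$$
> over vectors $0\le u\le\hat R(\cdot,x)$ and values $b\in\{p+i(1-p)/K:i=0,\dots,K\}$.
> 4. Translate $x$ to a sentence $y$ minimizing $s(x,y)$.

Step 2 is a linear program, as is Step 3 for each $b$. The running time is therefore polynomial in $n$ and $K$.

### 5.1 THEORETICAL ANALYSIS

**Theorem 4.** *Under Assumptions 1 and 2, for every $n$ and every $p>1/2$, Algorithm 1 has expected error at most $176\,\kappa^{-7}K^{-1/2}$.*

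*Proof.* Name sentences by their meanings. Put $A=P_{1k}$, $A'=P_{k1}$ and $B=P_{k2}$. The means of $\hat N_y$ and $\hat R$ are $N_y=A\operatorname{diag}(B(\cdot,y))A'$ and $R=AA'$. Define
$$D_y=N_yR^{-1}=A\operatorname{diag}(B(\cdot,y))A^{-1}.$$
By (1), $\|R^{-1}\|_\infty\le\kappa^{-2}$ and $\|D_y\|_\infty\le\kappa^{-1}$.

For each $x$, the entries $\hat N_y(x,x')$ have total variance at most $1/K$, and so do the entries $\hat R(x,x')$. By Cauchy–Schwarz, both $\mathbb E|\hat N-N|_*$ and $\mathbb E|\hat R-R|_*$ are at most $K^{-1/2}$.

Multiplying a family on the left by matrices with $\|\cdot\|_\infty\le a$, or on the right by one such matrix, increases $|\cdot|_*$ by at most the factor $a$. Since $R^{-1}$ is feasible in Step 2, we obtain
$$|YR-I|_*\le2\kappa^{-2}|\hat R-R|_*,\qquad|Y-R^{-1}|_*\le2\kappa^{-4}|\hat R-R|_* .$$
The identity $\hat D_y-D_y=\hat N_y(Y-R^{-1})+(\hat N_y-N_y)R^{-1}$ then gives
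$$\mathbb E|\hat D-D|_*\le3\kappa^{-4}K^{-1/2}.$$

Put $\eta(x)=\sum_jc_{\hat D-D}(j)\hat R(j,x)$ and $\zeta(x)=c_{\hat R-R}(x)$. Since $\hat R$ is stochastic, their averages over $x$ are $|\hat D-D|_*$ and $|\hat R-R|_*$. Every $u$ allowed in Step 3 satisfies $\|(\hat D_y-D_y)u\|_\infty\le\eta(x)$. We bound the score in two cases.

**Case 1: $y=x$.** The vector $u^*=A'(x,x)A(\cdot,x)$ satisfies $D_xu^*=B(x,x)u^*$ and $u^*\le R(\cdot,x)$. Its largest entry is $u^*(x)\ge p^2$. The entrywise minimum of $u^*$ and $\hat R(\cdot,x)$ is feasible and lies within $\zeta(x)$ of $u^*$. Choosing $b$ nearest to $B(x,x)$ gives
$$s(x,x)\le\eta(x)+4\zeta(x)/\kappa+1/K.\tag{3}$$

**Case 2: $y\ne x$.** Let $u,b$ attain $s=s(x,y)$. Put $t=(s+\eta(x))/\kappa^2\ge s$, and write $u=Aw$. By (1),
$$|(B(z,y)-b)w(z)|\le(s+\eta(x))/\kappa\quad\text{for all }z.$$
For $z\ne y$ we have $b-B(z,y)\ge\kappa$, so $|w(z)|\le t$. Hence $\|u-w(y)A(\cdot,y)\|_\infty\le t$.

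Suppose that $t<\kappa/16$. Then $w(y)A(x,y)\ge p^2-s-t\ge1/8$. Since $A(x,y)\le1/2$, this forces $w(y)\ge1/4$. But then
$$t\ge s\ge u(y)-u(x)\ge\kappa/4-2t,$$
a contradiction. Therefore
$$s(x,y)\ge\kappa^3/16-\eta(x).\tag{4}$$

By (3) and (4), an error at $x$ requires $2\eta(x)+4\zeta(x)/\kappa+1/K\ge\kappa^3/16$. Markov's inequality bounds the expected fraction of such $x$ by
$$16\kappa^{-3}(6\kappa^{-4}+4\kappa^{-1}+1)K^{-1/2}\le176\,\kappa^{-7}K^{-1/2}.\qquad∎$$

## 6 CONCLUSIONS

We characterized the networks in which every vanilla accuracy above 1/2 suffices to remove the alignment problem. They include all networks built from dual pairs. Every other network needs accuracy above 2/3, and this is exact for the one-way routes of multi-step dual learning.

The results assume independent translators and finite language spaces, and they average the error uniformly over sentences. We have not tested the algorithms on neural translators. Three questions remain open: the exact thresholds of longer one-way routes, an efficient learner for every checkable network, and the threshold of the two-way triangle without Assumption 2, which lies in $[1/2,\,2-\sqrt2]$.
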